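# Le Cam Equivalence for the Gaussian Functional Linear (Auto)regression with Unknown Error Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare linear regression with functional response and the autoregressive Hilbertian model ARH(1) as statistical experiments. The errors are Gaussian, and both the regression operator and the error covariance operator are unknown. We prove that $n$ independent pairs of consecutive curves are asymptotically equivalent, in Le Cam's sense, to one stationary trajectory with $n$ transitions together with $n-1$ independent curves from the stationary law. The equivalence is global and is realized by an explicit bijection of the data. It holds on every uniformly stable class with bounded error variance on which the operator can be estimated, in both settings, at the rate $o((\log n)^{-5})$ in the Cameron–Martin norm of the errors. Under the same conditions, the trajectory alone is equivalent to its first $n/\log n$ steps followed by a fixed design regression. For kernels in a Sobolev ball of order $m$, and error covariances bounded below by an operator with eigenvalues of order $j^{-2r}$, the first equivalence holds if and only if $m>r$.

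*Key words:* Functional linear regression, functional response, ARH(1), Le Cam distance, Cameron–Martin space.

## 1 Introduction

The simplest model for predicting one curve from another is linear. For centered variables in $H=L^2(I)$, with $I$ a compact interval, it reads

$$Y_i(t)=\int_I X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad i=1,\dots,n. \tag{1}$$

We write $\rho$ for the integral operator with kernel $\beta$, and $\Gamma_\varepsilon$ for the covariance operator of the errors.

Two sampling schemes lead to (1). In the *regression* setting the pairs $(X_i,Y_i)$ are independent, see Ramsay and Silverman [1]. In the *autoregressive* setting of Bosq [2] they are consecutive terms of one stationary sequence. Prchal and Sarda [3] proposed a single penalized spline estimator for both schemes. They studied its consistency by two separate arguments, and asked for optimal rates and for an automatic choice of the penalty.

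Much of the later theory has also followed two tracks. Optimal prediction rates in regression are due to Crambes and Mas [4], Lian [5] and Sun et al. [6], among others. Hörmann and Kidziński [7] cover both schemes at the level of consistency, and Mas and Roche [8] recently obtained minimax bounds for ARH(1). The separation has a technical cause. In regression one conditions on the predictors, whereas in an autoregression this freezes all errors but the last.

We ask whether the two schemes differ statistically at all. Le Cam's distance between experiments [9] makes the question precise, since it controls all decision problems with bounded loss at once. For Gaussian errors, and under the conditions of Section 5, the answer is

$$\{n\text{ independent pairs}\}\ \approx\ \{\text{a trajectory with }n\text{ transitions}\}\otimes\{n-1\text{ independent curves}\}. \tag{2}$$

Each side consists of $2n$ curves. The last factor accounts for what independent predictors reveal about their own law. It can be dropped when that law is known, and then dependence neither adds nor removes information. The parameter in (2) is the whole pair $(\rho,\Gamma_\varepsilon)$, and it is not restricted to a shrinking neighborhood. On Sobolev classes we find the exact smoothness at which (2) starts to hold.

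Asymptotic equivalence for nonparametric models goes back to Brown and Low [10] and Nussbaum [11]. The closest results known to us are the following.

- Meister [12] relates functional linear regression to a white noise inverse problem. His observations are independent and the response is scalar.
- Grama and Neumann [13] relate scalar nonparametric autoregression to regression. Their errors need not be Gaussian, but the error density is given and the result is local.
- Dalalyan and Reiß [14] obtain local equivalences for ergodic diffusions in finite dimension with a known diffusion coefficient.
- Golubev et al. [15] treat scalar stationary Gaussian sequences, and Carter [16] treats regression with unknown variance.

A functional response brings a new obstacle. Gaussian laws on $H$ with different covariances are typically mutually singular, so there is no common likelihood. Nor can one add artificial noise drawn from an estimate of $\Gamma_\varepsilon$. We therefore neither add nor discard a curve. We only *rotate* the responses, which preserves the law of the errors whatever $\Gamma_\varepsilon$ is.

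Some ingredients are borrowed. Isometries between designs are used in [12] and by Reiß [17]. Comparing an adaptive design with a prescribed information matrix is the idea of [14], and predictable weights are used by Deshpande et al. [18]. The invariance of Gaussian noise under adapted rotations is classical, see Üstünel and Zakai [19]. Sample splitting as a way to global results is used in [11]. The main new tool is a sequential rule that rotates a given design onto the predictors of the autoregression, with an error that is polylogarithmic in $n$ and free of the dimension.

Section 2 defines the experiments. Section 3 describes the transformation and Section 4 the choice of the rotation. The main results are in Section 5, and all proofs are in the Appendix.

## 2 Functional linear (auto)regression experiments

We write $\|\cdot\|$ for the norm of a vector and for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $(x\otimes y)v=\langle y,v\rangle x$. Except in Theorem 3, $H$ may be any separable real Hilbert space and $\rho$ any bounded operator. The parameter is $\theta=(\rho,\Gamma_\varepsilon)$, and we assume throughout

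$$\text{(C.1)}\qquad \sum_{h\ge0}\|\rho^h\|\le M,\qquad \operatorname{tr}\Gamma_\varepsilon\le T .$$

The first part is a uniform version of the usual stationarity condition [2]. It holds with $M=1/(1-\|\rho\|)$ if $\|\rho\|<1$. Put

$$\Gamma=\sum_{h\ge0}\rho^h\Gamma_\varepsilon\rho^{*h},$$

so that $\Gamma\ge\Gamma_\varepsilon$ and $\operatorname{tr}\Gamma\le M^2T$. All errors are independent with law $\mathcal N(0,\Gamma_\varepsilon)$, and $n\ge4$.

### 2.1 Functional linear regression

In the experiment $\mathcal R_n$ we observe $n$ independent pairs

$$X_i\sim\mathcal N(0,\Gamma),\qquad Y_i=\rho X_i+\varepsilon_i,$$

with $\varepsilon_i$ independent of $X_i$. In the experiment $\mathcal M_k$ we observe only $k$ independent curves with law $\mathcal N(0,\Gamma)$.

### 2.2 Autoregressive setting

In the experiment $\mathcal A_n$ we observe $Z_0,\dots,Z_n$ from the stationary solution of

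$$Z_i=\rho Z_{i-1}+\varepsilon_i. \tag{3}$$

Each pair $(Z_{i-1},Z_i)$ has the law of $(X_1,Y_1)$.

We also need a fixed design experiment $\mathcal F_n$. Let $N=\lceil n/\log n\rceil$. We observe $Z_0,\dots,Z_N$ from (3), and then reuse these curves cyclically as predictors, with fresh errors:

$$Y_l=\rho Z_{(l-1)\bmod N}+\varepsilon'_l,\qquad l=1,\dots,n-N. \tag{4}$$

### 2.3 Comparison of experiments

Let $d_{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The deficiency of $(P_\theta)_{\theta\in\Theta}$ with respect to $(Q_\theta)_{\theta\in\Theta}$ is $\inf_K\sup_\theta d_{TV}(KP_\theta,Q_\theta)$, where $K$ runs over Markov kernels. Le Cam's distance $\Delta$ is the larger of the two deficiencies. For losses in $[0,1]$, every risk function attainable in one experiment is attainable in the other up to $\Delta$. The sign $\otimes$ between experiments denotes independent observation of both.

The *Cameron–Martin norm* of an operator $D$ is

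$$|D|_\varepsilon=\inf\{\|U\|_2:\ D=\Gamma_\varepsilon^{1/2}U\},$$

with $\inf\emptyset=\infty$. Its role comes from the Cameron–Martin formula [20], which gives

$$\mathrm{KL}\big(\mathcal N(\mu,\Gamma_\varepsilon),\,\mathcal N(\mu+\Gamma_\varepsilon^{1/2}h,\Gamma_\varepsilon)\big)\le\|h\|^2/2. \tag{5}$$

## 3 Rotation of the responses

We identify a family $F=(f_1,\dots,f_\nu)$ of curves with the operator $u\mapsto\sum_lu_lf_l$ from $\mathbb R^\nu$ to $H$. Fix a design $F$, a starting curve $Z_0=z_0$ and a guess $\rho_0$ of $\rho$. Let $Y$ be the family of responses $Y_l=\rho f_l+\varepsilon_l$.

For a unit vector $u$, the combination $Yu$ is a response to the predictor $Fu$, with an error of the original law. To produce $Z_i$ we would thus like to find $u$ with $Fu=Z_{i-1}$, orthogonal to the vectors already used. This can be done only approximately, and $\rho_0$ serves to correct the difference.

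Call a *rule* a sequence of Borel maps $u_i=u_i(F;Z_0,\dots,Z_{i-1})\in\mathbb R^\nu$, $i=1,\dots,\nu$, whose values are orthonormal for all arguments. Given a rule, define recursively

$$d_i=Z_{i-1}-Fu_i,\qquad Z_i=Yu_i+\rho_0d_i. \tag{6}$$

The map $(Y_1,\dots,Y_\nu)\mapsto(Z_1,\dots,Z_\nu)$ is a Borel bijection of $H^\nu$. Indeed, the $Z_i$ determine the $u_i$ and the $d_i$, and the inverse is

$$Y=\sum_{i=1}^\nu(Z_i-\rho_0d_i)\otimes u_i .$$

Neither direction involves $\theta$.

**Proposition 1** *Let $Q$ be the law of $(Z_1,\dots,Z_\nu)$ defined by (6), and let $P$ be the law of the autoregression (3) started at $z_0$. For every rule and every $\kappa>0$,*

$$d_{TV}(P,Q)\le\sqrt\kappa\,|\rho-\rho_0|_\varepsilon+P\Big(\Big\|\sum_{i=1}^\nu d_i\otimes d_i\Big\|>\kappa\Big).$$

## 4 Choice of the rotation

We need a rule for which the *sum* of the $\nu$ operators $d_i\otimes d_i$ is not much larger than a single one. Meeting every request $Z_{i-1}$ as accurately as possible is not enough, because early fluctuations distort the part of the design that is left for later. We therefore work in blocks of halving length, and restore the shape of the remaining design after each block.

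Fix a tolerance $\eta>0$ and put $S=(FF^*/\nu)^{1/2}$. Let $\nu_0=\nu$ and $\nu_{b+1}=\lfloor\nu_b/2\rfloor$. Split $\{1,\dots,\nu\}$ into consecutive blocks $J_b$ of sizes $\nu_b-\nu_{b+1}$, for $0\le b\le\log_2\nu$. Let $P_b$ be the projector onto the eigenvectors of $S$ with eigenvalue at least $5\eta/\sqrt{\nu_b}$. These projectors decrease with $b$.

Let $V_b\subset\mathbb R^\nu$ be the orthogonal complement of the vectors chosen before block $b$. It has dimension $\nu_b$. We maintain an operator $G_b:V_b\to H$ with

$$G_bG_b^*=\nu_bS^2P_b, \tag{7}$$

starting from $G_0=P_0F$. Inverses below are taken on the range of $P_b$.

*Within block $b$.* At time $i\in J_b$, let $G$ be the restriction of $G_b$ to the orthogonal complement of $u_1,\dots,u_{i-1}$. Put $K=GG^*$ and $y=P_bZ_{i-1}$. Take a unit vector $w\in\operatorname{Ker}G$ and set

$$u_i=G^*K^{-1}y+\big(1-\langle K^{-1}y,y\rangle\big)^{1/2}w. \tag{8}$$

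This is possible if $\operatorname{Ker}G\neq\{0\}$ and $K-y\otimes y$ is positive definite on the range of $P_b$. Then $u_i$ is a unit vector, $G_bu_i=P_bZ_{i-1}$, and the next value of $K$ is $K-y\otimes y$.

*After block $b$.* Let $G'$ be the restriction of $G_b$ to $V_{b+1}$, and put

$$A_b=(G'G'^*)^{1/2},\qquad G_{b+1}=\sqrt{\nu_{b+1}}\,SP_{b+1}A_b^{-1}G'. \tag{9}$$

Then (7) holds for $b+1$. If $P_b=0$, this means $G_{b+1}=0$.

To make the rule Borel, take for $w$ the first nonzero projection of a canonical basis vector onto $\operatorname{Ker}G$, normalized. If some step is impossible, complete the $u_i$ from the canonical basis by Gram–Schmidt orthonormalization.

For a family $A$ of $k$ curves and a covariance operator $\Gamma$, define

$$\operatorname{dev}(A,\Gamma)=\sup_{\|v\|\le1}\Big|\,\|A^*v\|-\sqrt k\,\|\Gamma^{1/2}v\|\,\Big| .$$

The next statement is deterministic.

**Proposition 2** *Write $Z^{(b)}=(Z_{i-1})_{i\in J_b}$. Suppose that, for some covariance operator $\Gamma$,*

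$$\operatorname{tr}FF^*\le\nu\eta^2,\qquad \operatorname{dev}(F,\Gamma)\le\eta/2,\qquad \operatorname{dev}(Z^{(b)},\Gamma)\le\eta/2\ \text{ for all }b. \tag{10}$$

*Then all steps of the rule are possible and, with an absolute constant $C_0$,*

$$\Big\|\sum_{i=1}^\nu d_i\otimes d_i\Big\|\le C_0\,\eta^2(\log2\nu)^5 .$$

## 5 Some equivalence results

For an estimator $\widehat\rho$ put

$$\omega_n(\widehat\rho,\theta)=\mathsf E_\theta\min\big\{1,\ (\log n)^5\,|\widehat\rho-\rho|_\varepsilon\big\}.$$

**Theorem 1** *Let $\widehat\rho_R$ be any estimator based on $\lfloor n/2\rfloor$ independent pairs, and $\widehat\rho_A$ any estimator based on $Z_0,\dots,Z_{\lceil n/2\rceil}$. There is a Borel bijection of $H^{2n}$ with Borel inverse, depending only on $n$ and these estimators, with the following property. For every $\theta$ satisfying (C.1), it maps the law of $\mathcal R_n$ to within total variation distance*

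$$C\big\{n^{-1}+\omega_n(\widehat\rho_R,\theta)+\omega_n(\widehat\rho_A,\theta)\big\} \tag{11}$$

*of the law of $\mathcal A_n\otimes\mathcal M_{n-1}$, where $C=C(M,T)$. In particular, on any class $\Theta$ satisfying (C.1), $\Delta(\mathcal R_n,\mathcal A_n\otimes\mathcal M_{n-1})$ is at most the supremum of (11) over $\Theta$.*

No condition is put on the eigenvalues or eigenfunctions of $\Gamma$. The theorem turns a very weak form of consistency into equivalence for all decision problems.

The factor $\mathcal M_{n-1}$ cannot be omitted in general. Already for $\rho=0$, $\mathcal R_n$ provides $2n$ independent curves for estimating $\Gamma_\varepsilon$, while $\mathcal A_n$ provides $n+1$. If $\Gamma$ is known, however, this factor can be simulated or discarded, and we obtain the following.

**Corollary 1** *If all $\theta\in\Theta$ satisfy (C.1) and have the same stationary covariance $\Gamma$, then $\Delta(\mathcal R_n,\mathcal A_n)$ is at most the supremum of (11) over $\Theta$.*

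The next theorem describes the trajectory alone when $\Gamma$ is unknown.

**Theorem 2** *Let $\widehat\rho$ be any estimator based on $Z_0,\dots,Z_N$. On any class $\Theta$ satisfying (C.1),*

$$\Delta(\mathcal A_n,\mathcal F_n)\le C\Big\{n^{-1}+\sup_{\theta\in\Theta}\omega_n(\widehat\rho,\theta)\Big\},\qquad C=C(M,T).$$

*The bound is again realized by a bijection of the data.*

In $\mathcal F_n$ one *may* condition on the predictors. Let $n\ge2N$, and let $(\widehat\lambda_j,\widehat v_j)$ be the eigenelements of the empirical covariance of the design in (4), which has rank at most $N$. Rotating (4) by the right singular vectors of this design gives

$$\sqrt{(n-N)\widehat\lambda_j}\ \rho\widehat v_j+\varepsilon''_j\quad(j\le N),\qquad\qquad \varepsilon''_j\quad(N<j\le n-N),$$

where the $\varepsilon''_j$ are independent $\mathcal N(0,\Gamma_\varepsilon)$ and independent of $Z_0,\dots,Z_N$. Thus, up to the error in Theorem 2, a trajectory yields a Gaussian sequence model for $\rho$ and an independent sample of $n-2N$ pure errors.

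We now turn to smooth kernels. Fix an orthonormal basis $(e_j)_{j\ge1}$ of $L^2(I)$ and numbers $m>0$, $r>1/2$. Put $\Lambda=\sum_jj^{-2r}e_j\otimes e_j$ and consider

$$\text{(C.2)}\qquad\sum_{j,k}(j^2+k^2)^m\langle\rho e_j,e_k\rangle^2\le R^2,$$

$$\text{(C.3)}\qquad\Gamma_\varepsilon\ge c\Lambda .$$

Let $\Theta_{m,r}$ be the set of all $\theta$ satisfying (C.1)–(C.3). The constants $M>1$, $R>0$, $c>0$ and $T>c\operatorname{tr}\Lambda$ are fixed.

Take for $(e_j)$ the eigenbasis of a Sobolev norm of sufficiently high order. Then, up to equivalent norms, (C.2) bounds $\beta$ in $H^m(I\times I)$, which is the smoothness measured by the thin plate penalty of [3]. Condition (C.3) says that the Cameron–Martin space of the errors contains $H^r(I)$. Ornstein–Uhlenbeck errors correspond to $r=1$. The operator $\Gamma_\varepsilon$ need not commute with $\Lambda$ and may be much rougher. A related range condition, boundedness of $\Gamma_\varepsilon^{-1/2}\rho$, appears in [8].

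**Theorem 3** *On $\Theta_{m,r}$, the experiments $\mathcal R_n$ and $\mathcal A_n\otimes\mathcal M_{n-1}$ are asymptotically equivalent if and only if $m>r$. More precisely:*

*(a) If $m>r$, then with $C$ depending only on the constants of the class,*

$$\Delta(\mathcal R_n,\mathcal A_n\otimes\mathcal M_{n-1})+\Delta(\mathcal A_n,\mathcal F_n)\le C(\log n)^6\,n^{-\frac{m-r}{4(m+r)}} .$$

*(b) If $m\le r$, then $\liminf_n\Delta(\mathcal R_n,\mathcal A_n\otimes\mathcal M_{n-1})>0$.*

For instance, the choice $m=2$ of [3] is covered for all errors at least as rough as an Ornstein–Uhlenbeck process, in the sense of (C.3).

Since the constant in Theorem 1 is free of the dimension, the theorem also applies to large vector autoregressions.

**Corollary 2** *Let $H=\mathbb R^d$, and let $\Theta$ be defined by (C.1) and $\Gamma_\varepsilon\ge(c/d)\,\mathrm{Id}$. Then, with $C=C(M,T,c)$,*

$$\Delta(\mathcal R_n,\mathcal A_n\otimes\mathcal M_{n-1})\le C(\log n)^5\sqrt{d^3/n}.$$

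## 6 Final remarks

The common treatment of the two settings in [3] thus has a justification that does not depend on the estimator. Under the conditions of Theorem 2, any procedure for the fixed design regression (4) can be applied to the transformed trajectory, and its law changes by $o(1)$ in total variation. This includes penalized splines with a cross-validated penalty, confidence sets for $\beta$ and tests on $\Gamma_\varepsilon$. Under the conditions of Corollary 1, if (11) tends to zero uniformly, the minimax risks of the two settings differ by $o(1)$ for all losses in $[0,1]$, however these depend on $n$.

Several questions remain open. Gaussian errors are essential for the rotation, and the curves are assumed to be fully observed. The logarithmic powers and the exponent in Theorem 3(a) have not been optimized. The family used in Theorem 3(b) has a varying $\Gamma$, so we do not know whether $m>r$ is also necessary when $\Gamma$ is fixed.

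## A Proofs

The letter $C$ denotes constants that may change from line to line. We start with two lemmas. The first is in the spirit of Kato's estimate for the operator absolute value [21].

**Lemma 1** *Let $A,B$ be nonnegative operators of norm at most $L$, and let $0<\delta\le L$. If $\big|\|Av\|-\|Bv\|\big|\le\delta\|v\|$ for all $v$, then $\|A-B\|\le2\delta\{1+\log(L/\delta)\}$.*

*Proof.* We have

$$A-B=\frac2\pi\int_0^\infty t^2\big\{(B^2+t^2)^{-1}-(A^2+t^2)^{-1}\big\}\,dt .$$

For $t<\delta$ the integrand is at most $\mathrm{Id}$.

For $\delta\le t\le L$, square $\|Av\|\le\|Bv\|+\delta\|v\|$ and use $2t\|Bv\|\|v\|\le\|Bv\|^2+t^2\|v\|^2$. This gives $A^2+t^2\le(1+2\delta/t)(B^2+t^2)$. Since inversion reverses the order, the integrand is at most $(2\delta/t)\,\mathrm{Id}$.

For $t>L$ its norm is at most $\|A^2-B^2\|/t^2\le2L\delta/t^2$.

Hence $A-B\le(2\delta/\pi)\{3+2\log(L/\delta)\}\,\mathrm{Id}$. Exchanging $A$ and $B$ completes the proof. $\square$

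If a family $A$ is partitioned into subfamilies $A_1,\dots,A_q$, the triangle inequality in $\mathbb R^q$ gives

$$\operatorname{dev}(A,\Gamma)^2\le\sum_{l=1}^q\operatorname{dev}(A_l,\Gamma)^2. \tag{A.1}$$

**Lemma 2** *Assume (C.1). Let $A=(a_i)$ consist of at most $n$ curves, which are either independent $\mathcal N(0,\Gamma)$ or consecutive terms of the stationary process (3). With probability at least $1-Cn^{-2}$,*

$$\operatorname{dev}(A,\Gamma)\le C\log n\qquad\text{and}\qquad\max_i\|a_i\|^2\le C\log n,$$

*where $C=C(M,T)$.*

*Proof.* The second bound follows from Gaussian concentration and a union bound.

For the first we use the matrix deviation inequality of Liaw et al. [22]. If $\mathbb G$ is a $k\times p$ standard Gaussian matrix, $g$ is a standard Gaussian vector and $\mathcal T\subset\mathbb R^p$ is bounded, then

$$\mathsf E\sup_{x\in\mathcal T}\big|\|\mathbb Gx\|-\sqrt k\|x\|\big|\le C\,\mathsf E\sup_{x\in\mathcal T}|\langle g,x\rangle| .$$

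Let the curves be independent $\mathcal N(0,\Gamma')$ with $\Gamma'\le\Gamma$. Take for $\mathcal T$ the image under $\Gamma'^{1/2}$ of the unit ball in the span of the first $p$ eigenvectors of $\Gamma'$. The right side is at most $C(\operatorname{tr}\Gamma)^{1/2}$, and the supremum on the left is a $\|\Gamma\|^{1/2}$-Lipschitz function of $\mathbb G$. Using Gaussian concentration and letting $p\to\infty$, we get

$$\mathsf P\big(\operatorname{dev}(A,\Gamma')>C\sqrt{\log n}\big)\le n^{-3}. \tag{A.2}$$

This settles the independent case.

By (C.1) there is $1\le h_0\le\lceil2M\rceil$ with $\|\rho^{h_0}\|\le1/2$. Hence $\|\rho^L\|\le1/n$ for some $1\le L\le C\log n$. The curves

$$Z_i'=Z_i-\rho^LZ_{i-L}=\sum_{h<L}\rho^h\varepsilon_{i-h}$$

have covariance $\Gamma'=\Gamma-\rho^L\Gamma\rho^{*L}$, and they are independent within each residue class modulo $L$. By (A.1) and (A.2), their deviation from $\Gamma'$ is at most $C\log n$, except with probability $Ln^{-3}$.

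Replacing $\Gamma'$ by $\Gamma$ changes the deviation by at most $\sqrt n\,\|\Gamma^{1/2}\rho^{*L}\|\le C$. Replacing $Z'_i$ by $Z_i$ changes it by at most $n^{-1/2}\max_i\|Z_{i-L}\|$, which is controlled by the second bound. $\square$

### Proof of Proposition 1

We may assume $\rho-\rho_0=\Gamma_\varepsilon^{1/2}U$ with $\|U\|_2<\infty$. Write $Y=\rho F+E$, where $E$ is the family of errors. Then (6) becomes

$$Z_i=\rho Z_{i-1}-(\rho-\rho_0)d_i+Eu_i. \tag{A.3}$$

By induction, $u_i$ and $d_i$ are measurable with respect to $\mathcal G_{i-1}=\sigma(Eu_1,\dots,Eu_{i-1})$, which equals $\sigma(Z_1,\dots,Z_{i-1})$.

We claim that, given $\mathcal G_{i-1}$, the images under $E$ of any $\mathcal G_{i-1}$-measurable orthonormal basis of $\{u_1,\dots,u_{i-1}\}^\perp$ are independent $\mathcal N(0,\Gamma_\varepsilon)$. The law of such a sample is invariant under orthogonal changes of basis, so it suffices to check one basis. The claim holds for $i=1$. If it holds for $i$, choose a basis whose first vector is $u_i$. The images of the other vectors are then independent of $Eu_i$ given $\mathcal G_{i-1}$, which proves the claim for $i+1$.

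Consequently, under $Q$ the conditional law of $Z_i$ given the past is $\mathcal N(\rho Z_{i-1}-(\rho-\rho_0)d_i,\Gamma_\varepsilon)$. Under $P$ it is $\mathcal N(\rho Z_{i-1},\Gamma_\varepsilon)$.

Let $P'$ use the transition of $Q$ at time $i$ if $\|\sum_{l\le i}d_l\otimes d_l\|\le\kappa$, and the transition of $P$ otherwise. This condition depends only on the past, and once it fails it fails at all later times. Over the times at which it holds,

$$\sum_i\|Ud_i\|^2=\operatorname{tr}\Big\{U\Big(\sum_id_i\otimes d_i\Big)U^*\Big\}\le\kappa\|U\|_2^2 .$$

The chain rule, (5) and Pinsker's inequality give $d_{TV}(P,P')\le\sqrt\kappa\,\|U\|_2/2$.

The laws $P'$ and $Q$ coincide on the event $\Omega_0=\{\|\sum_{i\le\nu}d_i\otimes d_i\|\le\kappa\}$. Therefore

$$d_{TV}(P',Q)\le P'(\Omega_0^c)\le P(\Omega_0^c)+d_{TV}(P,P').$$

Add the two bounds and take the infimum over $U$. $\square$

### Proof of Proposition 2

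Since $\|F^*v\|=\sqrt\nu\|Sv\|$, condition (10) implies

$$\operatorname{dev}(Z^{(b)},S^2)\le\eta,\qquad\operatorname{tr}S^2\le\eta^2,\qquad\operatorname{rank}P_b\le\nu_b/25. \tag{A.4}$$

*The steps are possible.* During block $b$ the domain of $G$ has dimension at least $\nu_{b+1}+1>\nu_b/25$. Hence $\operatorname{Ker}G\neq\{0\}$. If $P_b=0$ there is nothing more to check.

Otherwise $\nu_b\ge25$, so that $q=|J_b|/\nu_b\le0.52$. For $v\neq0$ in the range of $P_b$, put

$$x=\sqrt{\nu_b}\,\|Sv\|,\qquad z=\|Z^{(b)*}v\| .$$

By (A.4) and the definition of $P_b$,

$$|z-\sqrt q\,x|\le\eta\|v\|\le x/5. \tag{A.5}$$

Thus $z<x$. This says that

$$\nu_bS^2P_b-\sum_{i\in J_b}P_bZ_{i-1}\otimes P_bZ_{i-1}$$

is positive definite on the range of $P_b$. The same is then true for all partial sums, so every step (8) is possible. The displayed operator equals $A_b^2$, so (9) is also well defined.

*Cost of one restoration.* Let $P_b\ne0$ and $B_b=\sqrt{\nu_{b+1}}\,SP_b$. With the notation above, $\|A_bv\|^2=x^2-z^2$ and $\|B_bv\|^2=(1-q)x^2$. By (A.5),

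$$\big|\|A_bv\|-\|B_bv\|\big|\le\frac{|z^2-qx^2|}{\sqrt{1-q}\;x}\le\frac{2\sqrt q+1/5}{\sqrt{1-q}}\,\eta\|v\|\le3\eta\|v\| .$$

Both operators have norm at most $\sqrt\nu\,\eta$. Lemma 1, applied on the range of $P_b$ with $\delta=3\eta$ and $L=3\eta\sqrt\nu$, gives

$$\|A_b-B_b\|\le6\eta\big(1+\tfrac12\log\nu\big).$$

Now $G'-G_{b+1}=(A_b-P_{b+1}B_b)A_b^{-1}G'$. Moreover $\|A_b^{-1}G'\|=1$ and $\|(P_b-P_{b+1})B_b\|\le5\eta$. Hence

$$\|G'-G_{b+1}\|\le C\eta\log2\nu .$$

This bound is trivial when $P_b=0$.

*Conclusion.* We have $\|F-G_0\|\le5\eta$, and restricting an operator does not increase its norm. Summing over the preceding blocks,

$$\big\|F|_{V_b}-G_b\big\|\le C\eta(\log2\nu)^2\qquad\text{for every }b .$$

For $i\in J_b$ the identity $G_bu_i=P_bZ_{i-1}$ gives

$$d_i=(\mathrm{Id}-P_b)Z_{i-1}-(F-G_b)u_i .$$

By (A.4),

$$\|(\mathrm{Id}-P_b)Z^{(b)}\|\le\sqrt{\nu_b}\,\|S(\mathrm{Id}-P_b)\|+\eta\le6\eta .$$

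Since the $u_i$, $i\in J_b$, are orthonormal in $V_b$, the family $(d_i)_{i\in J_b}$ has operator norm at most $C\eta(\log2\nu)^2$. Summing the squares of these norms over at most $1+\log_2\nu$ blocks proves the result. $\square$

### Proof of Theorems 1 and 2

Use the rule of Section 4 with $\eta=(\log n)^2$. By enlarging $C$, we may assume that $n$ exceeds any given function of $M$ and $T$.

*One conversion.* Let $W$ be a random element, and let $F$, $z_0$ and $\rho_0$ be functions of $W$, where $F$ has $\nu\le n$ columns. Consider two extensions of the law of $W$. In the first, given $W$, we observe responses $Y$ to the design $F$. In the second, given $W$, we observe the autoregression $Z$ started at $z_0$. Assume that:

(i) in the second extension, $(z_0,Z_1,\dots,Z_\nu)$ has the law of a stretch of the stationary process;

(ii) the first two conditions in (10) fail with probability at most $C/n$.

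By (i) and Lemma 2, applied to each block, all of (10) holds in the second extension except with probability $C/n$. Apply Proposition 1 conditionally on $W$, with

$$\kappa=C_0\eta^2(\log2n)^5\le C(\log n)^{10}.$$

Then use Proposition 2 and integrate over $W$. This shows that the bijection $(W,Y)\mapsto(W,Z)$ given by (6) maps the first law to within total variation distance

$$C\{n^{-1}+\omega_n(\rho_0,\theta)\} \tag{A.6}$$

of the second. The inverse map satisfies the same bound, since total variation is invariant under bijections.

*Theorem 1.* Let $n_1=\lceil n/2\rceil$, and rename $(X_1,Y_1)$ as $(Z_0,Z_1)$.

In a first conversion, let $W$ consist of all the data except $Y_2,\dots,Y_{n_1}$. Take

$$F=(X_2,\dots,X_{n_1}),\qquad z_0=Z_1,$$

and let $\rho_0$ be $\widehat\rho_R$ computed from the pairs with index $i>n_1$. Condition (i) is clear, and (ii) follows from Lemma 2. The target law has three independent parts: a stationary trajectory $Z_0,\dots,Z_{n_1}$, the curves $X_2,\dots,X_{n_1}$, and the pairs with index $i>n_1$.

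Starting from this law, make a second conversion with

$$W=(Z_0,\dots,Z_{n_1},X_2,\dots,X_n),\qquad F=(X_{n_1+1},\dots,X_n),\qquad z_0=Z_{n_1},$$

and $\rho_0=\widehat\rho_A(Z_0,\dots,Z_{n_1})$. Conditions (i) and (ii) hold as before. The target law is now that of a stationary trajectory $Z_0,\dots,Z_n$ independent of $X_2,\dots,X_n$, that is, of $\mathcal A_n\otimes\mathcal M_{n-1}$.

Each conversion leaves its own $W$ unchanged, so the composition is a bijection. Two applications of (A.6) give (11).

*Theorem 2.* Make one conversion with $W=(Z_0,\dots,Z_N)$, $z_0=Z_N$, $\rho_0=\widehat\rho$, and $F$ the design in (4). Condition (i) follows from the Markov property.

The family $F$ consists of at most $\log n$ copies of $(Z_0,\dots,Z_{N-1})$ and one initial part of this stretch. By (A.1) and Lemma 2, except with probability $Cn^{-2}$,

$$\operatorname{dev}(F,\Gamma)\le C(\log n)^{3/2}\le\eta/2,\qquad\operatorname{tr}FF^*\le C\nu\log n\le\nu\eta^2 .$$

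So (ii) holds, and (A.6) is the assertion. $\square$

### Proof of Theorem 3

*Part (a).* Given $\nu$ pairs $(X_i,Y_i)$ from either setting, let $\widehat\rho$ be a measurable minimizer of $\sum_i\|Y_i-\rho'X_i\|^2$ over the set of $\rho'$ satisfying (C.2). This set is compact in the Hilbert–Schmidt norm. Put

$$D=\widehat\rho-\rho,\qquad\Gamma_\nu=\frac1\nu\sum_iX_i\otimes X_i,\qquad\Xi=\frac1\nu\sum_i\varepsilon_i\otimes X_i .$$

We have $\|D\|_2\le2R$, and the minimizing property gives $\operatorname{tr}(D\Gamma_\nu D^*)\le2\|\Xi\|_2\|D\|_2$. Hence

$$\operatorname{tr}(D\Gamma D^*)\le4R\|\Xi\|_2+4R^2\|\Gamma_\nu-\Gamma\|_2 .$$

The terms of $\Xi$ are martingale differences, so

$$\mathsf E\|\Xi\|_2^2=\operatorname{tr}\Gamma_\varepsilon\,\operatorname{tr}\Gamma/\nu. \tag{A.7}$$

If $X_i$ and $X_l$ have cross-covariance operator $\Sigma$, the Gaussian fourth moment formula gives

$$\mathsf E\operatorname{tr}\{(X_i\otimes X_i-\Gamma)(X_l\otimes X_l-\Gamma)\}=(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2 .$$

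In both settings this is at most $2\|\rho^{|i-l|}\|^2(\operatorname{tr}\Gamma)^2$. Thus $\mathsf E\|\Gamma_\nu-\Gamma\|_2^2\le C/\nu$.

Write $D_{jk}=\langle De_j,e_k\rangle$. Since $\Gamma\ge\Gamma_\varepsilon\ge c\Lambda$, we obtain

$$\mathsf E\sum_{j,k}j^{-2r}D_{jk}^2\le C\nu^{-1/2},\qquad\text{while}\qquad\sum_{j,k}(j^2+k^2)^mD_{jk}^2\le4R^2 .$$

Let $p=(m-r)/(m+r)$. Then $m(1-p)-rp=r$, so that

$$k^{2r}\le(j^{-2r})^p\,(j^2+k^2)^{m(1-p)} .$$

By (C.3), $\Lambda^{1/2}=\Gamma_\varepsilon^{1/2}U$ for an operator with $\|U\|\le c^{-1/2}$. Together with Hölder's inequality, this gives

$$|D|_\varepsilon^2\le c^{-1}\sum_{j,k}k^{2r}D_{jk}^2\le C\Big(\sum_{j,k}j^{-2r}D_{jk}^2\Big)^p .$$

By Jensen's inequality, $\mathsf E|D|_\varepsilon\le C\nu^{-p/4}$ uniformly on $\Theta_{m,r}$. Theorem 1 with $\nu\ge\lfloor n/2\rfloor$ and Theorem 2 with $\nu=N$ now give (a).

*Part (b): a subfamily.* Choose $\sigma^2>c$ with $\sigma^2\operatorname{tr}\Lambda<T$. Identify $\phi\in\mathbb R^n$ with $\sum_{k=2}^{n+1}\phi_ke_k$. For $0<a<1$ put

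$$w=e_1+\Lambda^{1/2}\phi,\qquad L=\mathrm{Id}+\phi\otimes e_1,$$

$$\rho=a\,w\otimes e_1,\qquad\Gamma_\varepsilon=\sigma^2\Lambda^{1/2}LL^*\Lambda^{1/2}.$$

For $\|\phi\|<1$ we have

$$\Gamma_\varepsilon\ge\sigma^2(1-\|\phi\|)^2\Lambda,\qquad\operatorname{tr}\Gamma_\varepsilon\le\sigma^2(\operatorname{tr}\Lambda+\|\phi\|^2),\qquad\|\rho^h\|\le2a^h\quad(h\ge1).$$

Since $m\le r$, the left side of (C.2) is at most $2^ma^2(1+\|\phi\|^2)$. We can therefore fix $a>0$ and $\alpha>0$, independent of $n$, such that $\theta\in\Theta_{m,r}$ whenever $\|\phi\|^2\le2\alpha$.

For every $\phi$, the stationary process is

$$Z_i=\sigma\Big(x_iw+\sum_{k\ge2}k^{-r}\xi_{ik}e_k\Big),\qquad x_i=ax_{i-1}+\xi_{i1},$$

with independent standard normal $\xi_{ik}$. The variance of $x_i$ is $\gamma=1/(1-a^2)$.

Hence, in both experiments, each of the $2n$ curves provides a scalar $x$ and a vector $x\phi+\xi\in\mathbb R^n$. Its other coordinates are independent noise. The vectors $\xi$ are independent standard normal and independent of the scalars. The joint law of the scalars does not depend on $\phi$.

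Let $G$ be the sum of the squares of the $2n$ scalars. We have $\operatorname{cov}(x_0^2,x_h^2)=2\gamma^2a^{2|h|}$. The central limit theorems for independent variables and for the Gaussian AR(1) process show that $(G-2n\gamma)/\sqrt n$ converges in law to $\mathcal N(0,\gamma^2s^2)$, where

$$s^2=4(1+a^2)\quad\text{in }\mathcal R_n,$$

$$s^2=2\,\frac{1+a^2}{1-a^2}+2=\frac4{1-a^2}\quad\text{in }\mathcal A_n\otimes\mathcal M_{n-1}.$$

The second value is strictly larger than the first.

*Part (b): a decision problem.* Give $\phi$ the prior $\mathcal N(0,(\alpha/n)\mathrm{Id})$. In both experiments the posterior is $\mathcal N(\mu,v\,\mathrm{Id})$ for some $\mu$, with $v=(G+n/\alpha)^{-1}$.

Put $\tau=2\gamma+1/\alpha$. The statistician chooses $t\in\mathbb R^n$ and wins if

$$\|\phi-t\|^2\le\frac{n+\sqrt{2n}}{n\tau}.$$

By Anderson's inequality the best choice is $t=\mu$. The best probability of winning is therefore

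$$\mathsf P\Big\{\chi_n^2\le\Big(1+\frac{G-2n\gamma}{n\tau}\Big)\big(n+\sqrt{2n}\big)\Big\},$$

where $\chi^2_n$ is independent of $G$. Since $(\chi_n^2-n)/\sqrt{2n}$ is asymptotically standard normal, this probability converges to

$$\Phi\Big(\big\{1+\gamma^2s^2/(2\tau^2)\big\}^{-1/2}\Big),$$

where $\Phi$ is the standard normal distribution function. The limit is strictly decreasing in $s^2$, so it differs between the two experiments.

The event $\|\phi\|^2\le2\alpha$ has prior probability tending to one. Conditioning the prior on it changes the best winning probabilities by $o(1)$ and gives a prior on $\Theta_{m,r}$. For such a prior, the two best winning probabilities differ by at most $\Delta(\mathcal R_n,\mathcal A_n\otimes\mathcal M_{n-1})$. This proves (b). $\square$

### Proof of Corollary 2

We may assume that $d^3\le n$ and that $n$ is large. In Theorem 1 use the ordinary least squares estimators, based on $\nu\ge\lfloor n/2\rfloor$ pairs.

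By Lemma 2, except with probability $Cn^{-2}$, every unit vector $v$ satisfies

$$\|\Gamma_\nu^{1/2}v\|\ge\sqrt{c/d}-C\nu^{-1/2}\log n\ge\tfrac12\sqrt{c/d}.$$

On this event $\widehat\rho-\rho=\Xi\,\Gamma_\nu^{-1}$, so that

$$|\widehat\rho-\rho|_\varepsilon\le4(d/c)^{3/2}\|\Xi\|_2 .$$

The result follows from (A.7) and (11). $\square$
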